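# Beyond the Mean of Medians: How Many Replicates Break the Moment Barrier in Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric noise with $\Pr(|\eta|>y)\le y^{-\alpha}$ need not have a mean. The usual remedy in bandit learning is to read each reward $k$ times and keep the median. We determine how large $k$ must be when payoffs and noise laws may change between decisions. For $\alpha\le2$, the sub-Gaussian regret $O(\sqrt{KT})$ is attainable **if and only if** $k\ge\lfloor2/\alpha\rfloor+2$. The median, like every translation-equivariant estimator, needs about $4/\alpha$ readings to have finite variance. The improvement comes from a new estimator of a center of symmetry, which is exactly unbiased and is bounded by a constant times the second smallest absolute observation.

Below the threshold, the minimax regret is $\Theta\big(T(K/T)^{k\alpha/(2+k\alpha)}\big)$, except for at most two values of $k$ for each $\alpha$. Near the threshold an algebraic obstruction invalidates this formula. For $\alpha\ge1$ we obtain the exact order for every $k$. With Cauchy-type tails it is $T^{2/3}$, $T^{5/9}$, $\sqrt{T\log T}$ and $\sqrt T$ for one, two, three and four readings.

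## 1 Introduction

The theory of heavy-tailed bandits usually assumes a finite moment of order greater than one (Bubeck et al., 2013). Zhong et al. (2021) showed that symmetry can replace this assumption. Their reduction pulls the selected arm many times, takes medians of blocks of rewards, and passes the average of these medians to an ordinary bandit algorithm. The number of pulls per decision grows with the horizon and exceeds $4^{2/\alpha}$. Later work uses medians of about $4/\alpha$ readings (Kornilov et al., 2024).

These methods rely on *replicates*: independent readings with a common center. In a stationary problem replicates are plentiful. When each decision concerns a new user, specimen or trading day, only a few are available before the center and the noise law change. This raises the following question.

> *What regret is possible with $k$ replicates per decision, and how many are needed to learn as if the noise were sub-Gaussian?*

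We study it for $K$ arms and $T$ rounds. Centers in $[-1,1]$ and symmetric noise laws vary arbitrarily over rounds, and the learner receives $k$ readings of the arm it selects. Let $\mathfrak R(K,T)$ be the minimax regret, defined in Section 2.3. Put $k'=\max\{k-1,1\}$, and define $r(n)$ for real $n\ge2$ as follows.

| Regime | Condition | $r(n)$ |
|---|---|---|
| I | $k=1$ and $\alpha<2$; or $k\ge2$ and $k\alpha(2+\alpha)\le4$ | $n^{-\frac{k\alpha}{2+k\alpha}}$ |
| II | $k\ge2$, $k\alpha(2+\alpha)>4$ and $k'\alpha<2$ | $n^{-\frac{2+k\alpha}{6+(k+1)\alpha}}$ |
| III | $k'\alpha=2$ | $\sqrt{(\log n)/n}$ |
| IV | $k'\alpha>2$ | $n^{-1/2}$ |

Let $\underline r=r$ outside Regime II. In Regime II let
$$\underline r(n)=\max\Big\{n^{-\frac{k\alpha}{2+k\alpha}},\ n^{-\frac{2^k-2+k\alpha}{2^{k+1}-2+(k+1)\alpha}}\Big\}.\tag{1}$$

**Theorem 1.1.** *For every $\alpha>0$ and $k\ge1$ there are $c,C>0$ such that, for all $K\ge2$ and $T\ge2K$,*
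$$c\,T\,\underline r(T/K)\ \le\ \mathfrak R(K,T)\ \le\ C\,T\,r(T/K).$$
*In particular, $\mathfrak R(K,T)=O(\sqrt{KT})$ if and only if $k'\alpha>2$.*

Our contributions are as follows.

- **The exact number of replicates.** For $\alpha\le2$, the sub-Gaussian rate requires exactly $\lfloor2/\alpha\rfloor+2$ readings. The same threshold governs unbiased finite-variance reward filters, estimation of an average center, and online convex optimization.
- **Estimators that improve on the median.** The first is exactly unbiased and stays bounded when all but two readings are arbitrarily large. The second has a very small bias and tolerates all but one.
- **Lower bounds for all algorithms.** Regime I suggests that the threshold should be $k\alpha=2$. We show that one further replicate is necessary. The reason is that a symmetric configuration with a distant center is a signed mixture of configurations with centers in $[0,1]$.

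The two bounds match in Regimes I, III and IV. They also match in Regime II when $k=2$. We do not determine the exponent in Regime II when $k\ge3$. That case requires $\alpha<1$ and
$$\frac2\alpha-\frac2{2+\alpha}<k<\frac2\alpha+1,$$
so it concerns at most two values of $k$ for each $\alpha$. There our upper and lower exponents differ by at most $\alpha/16$, and the regret is polynomially larger than $\sqrt T$.

### 1.1 Related Works

Under moment assumptions, Bubeck et al. (2013) treat multi-armed bandits, Shao et al. (2018) treat linear bandits, and Huang et al. (2022) allow adversarial rewards. These guarantees become trivial as the moment order approaches one.

The closest work is Zhong et al. (2021), from which we take the noise class and the idea of filtering repeated readings. Puchkin et al. (2024), Dorn et al. (2024) and Kornilov et al. (2024) use medians for optimization and bandits with symmetric heavy-tailed noise. These papers give sufficient block sizes. We know of no earlier lower bound on the block size that applies to all algorithms. For $k=1$ our estimator is ordinary clipping, whose good behavior under symmetry is known (Chen et al., 2020; Jakovetić et al., 2023).

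Many small groups, each with its own nuisance parameters, form the setting of Neyman and Scott (1948). This differs from estimating one center of symmetry from a large sample (Stone, 1975; Compton and Valiant, 2025).

Three standard tools appear below: mirror descent with the Tsallis regularizer (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020), the bandit lower bound argument of Auer et al. (2002), and polarization of product measures, as in the theory of unbiased estimation (Halmos, 1946).

## 2 Preliminaries

### 2.1 Notation

Constants $c,C,C_0,C_1$ are positive and depend only on $k$ and $\alpha$. For $y\in\mathbb R^k$, write $|y|$ for the vector of absolute values and $|y|_{(1)}\le\dots\le|y|_{(k)}$ for its sorted entries. The all-ones vector is $\mathbf 1$, and $[x]_N$ is the projection of $x$ onto $[-N,N]$. Lipschitz constants refer to the maximum norm. A function is *odd* if $f(-y)=-f(y)$.

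For $\mu\in\mathbb R$ and $a\in[0,\infty)^k$, the *cube* $(\mu,a)$ consists of the points $\mu\mathbf 1+\epsilon a$, where $\epsilon\in\{\pm1\}^k$ and the product is coordinatewise. The average of $f$ over this cube is
$$\mathsf Af(\mu,a)=2^{-k}\sum_{\epsilon}f(\mu\mathbf 1+\epsilon a).$$
If $f$ is odd, then $\mathsf Af(\mu,a)$ is odd in $\mu$.

### 2.2 Super Heavy-Tailed Noise

**Definition 2.1.** The class $\mathcal D_\alpha$ consists of the symmetric laws with $\Pr(|\eta|>y)\le y^{-\alpha}$ for all $y>0$. A pair $(\mu,D)\in[-1,1]\times\mathcal D_\alpha$ is *admissible*. Its *block* is $Y=\mu\mathbf 1+\eta$, where $\eta\sim D^{\otimes k}$.

Symmetry gives
$$\mathbb Ef(Y)=\mathbb E\,\mathsf Af(\mu,|\eta|)\tag{2}$$
whenever $f(Y)$ is integrable. Independence gives, for $u\ge1$ and $j\in[k]$,
$$\Pr\big(|Y|_{(j)}>u\big)\le Cu^{-(k-j+1)\alpha}.\tag{3}$$

We will use one particular law $D_*\in\mathcal D_\alpha$. It has mass $\frac14(1-2^{-\alpha})2^{-j\alpha}$ at each of $\pm2^j$ for $j\ge1$. Its remaining mass, which is at least $1/2$, lies at zero.

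### 2.3 Bandits with Replicates

An instance fixes an admissible pair $(\mu_{t,x},D_{t,x})$ for every round $t\in[T]$ and arm $x\in[K]$. In round $t$ the learner selects one arm $x_t$ and observes a fresh block $Y_t$ of the corresponding pair. The learner knows $\alpha$ and $T$. Its regret is
$$\mathrm{Regret}(T)=\max_{x\in[K]}\ \mathbb E\sum_{t=1}^T(\mu_{t,x}-\mu_{t,x_t}).$$
The minimax regret $\mathfrak R(K,T)$ is the infimum over algorithms of the supremum over instances.

In a stationary instance the learner can pool readings across rounds. Our lower bounds use changing instances, so they are consistent with the known stationary results.

## 3 Robust Estimators for Super Heavy-Tailed Noise

### 3.1 An Exactly Unbiased Estimator

The residual $y_i-\mathrm{med}(y_i,y_p,y_q)$ does not depend on the center, and it changes sign when these three noise values change sign. Hence any function that is odd in this residual has zero cube average, even if it also depends arbitrarily on the other $k-3$ readings. We use such functions to correct an estimator without changing its bias.

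For $k\ge2$, let $\mathcal Z$ be the set of vectors with at least two zero coordinates.

**Lemma 3.1.** *For every odd Lipschitz $f:\mathbb R^k\to\mathbb R$ there is an odd Lipschitz $f^\circ$ such that $\mathsf Af^\circ=\mathsf Af$ and $f^\circ=0$ on $\mathcal Z$. If $f$ is bounded on $\mathcal Z$, then $f^\circ-f$ is bounded on $\mathbb R^k$.*

*Proof.* Let $\mathbb R^I$ denote the subspace of vectors supported on $I\subset[k]$. Then $\mathcal Z$ is the union of the $\mathbb R^I$ with $|I|\le k-2$. Process these sets in order of increasing size, keeping the current function zero on every processed subspace. For $I=\emptyset$, oddness already gives $f(0)=0$.

Let $I$ be the next set and let $u$ be the restriction of the current $f$ to $\mathbb R^I$. All proper subsets of $I$ have been processed, so $u$ vanishes whenever one of its arguments is zero. Let $E_i$ average a function over the sign of coordinate $i$, and put
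$$u_i=(1-E_i)\prod_{j\in I,\ j<i}E_j\,u,\qquad i\in I.$$
Since $u$ is odd, $\prod_{j\in I}E_ju=0$. The sum therefore telescopes to $\sum_iu_i=u$. Each $u_i$ is Lipschitz, is odd, is also odd in coordinate $i$ alone, and vanishes whenever one of its arguments is zero.

Choose distinct $p,q\notin I$ and define
$$h(y)=\sum_{i\in I}u_i\big(y_i-\mathrm{med}(y_i,y_p,y_q),\ y_{I\setminus\{i\}}\big),$$
where the first displayed argument occupies coordinate $i$. The function $h$ is odd and Lipschitz, and it has three further properties.

1. *$\mathsf Ah=0$.* Flipping $\epsilon_i,\epsilon_p,\epsilon_q$ together negates the $i$-th term.
2. *$h=u$ on $\mathbb R^I$.* There $y_p=y_q=0$, so all the medians vanish.
3. *$h=0$ on $\mathbb R^{I'}$ whenever $I'\ne I$ and $|I'|\le|I|$.* The $i$-th term vanishes unless $I\setminus\{i\}\subset I'$. In that case $i\notin I'$, and $I'$ contains at most one of $p,q$. Thus $y_i$ and one of $y_p,y_q$ are zero, and so is the residual.

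Replace $f$ by $f-h$. This completes the step. The boundedness claim follows because $\|h\|_\infty\le k\sup_{\mathcal Z}|f|$ at each of the finitely many steps. ∎

**Theorem 3.2.** *For every $k\ge2$ there is an odd Lipschitz function $\psi$, not depending on $\alpha$, such that*
$$\mathsf A\psi(\mu,a)=\mu\quad\text{for all }\mu\in\mathbb R,\ a\in[0,\infty)^k,\qquad |\psi(y)|\le C|y|_{(2)}.$$
*If $(k-1)\alpha>2$, then $\mathbb E\psi(Y)=\mu$ and $\mathbb E\psi(Y)^2\le C$ for every admissible pair.*

*Proof.* Apply Lemma 3.1 to $f(y)=y_1$. The distance from $y$ to $\mathcal Z$ is $|y|_{(2)}$, which gives the size bound. The last assertion follows from (2) and (3). ∎

**Remark 3.3.** For $k=3$ the median has these properties. For $k=4$, applying the construction to the median of the first three readings gives
$$\psi(y)=\mathrm{med}(y_1,y_2,y_3)-\frac12\sum_{(i,j,l)}\big[y_i-\mathrm{med}(y_i,y_l,y_4)\big]_{|y_j|},$$
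where $(i,j,l)$ runs over the six orderings of $(1,2,3)$. This estimator is unbiased with finite variance for every symmetric noise with Cauchy-type tails.

### 3.2 An Estimator That Needs Only One Small Reading

To obtain the optimal rate below the threshold, we must replace $|y|_{(2)}$ by $|y|_{(1)}$. This introduces bias. The next lemma makes the bias cubic in $\mu$ and confines it to the event that *all* noise values are large.

**Lemma 3.4.** *There is an odd Lipschitz $\Phi$ such that $|\Phi(y)|\le C(1+|y|_{(1)})$ and, for $|\mu|\le1$,*
$$|\mathsf A\Phi(\mu,a)-\mu|\le C|\mu|^3\,1_{\{\min_ia_i>2\}}.$$

*Proof.* We join two formulas, smooth the result, and correct the first-order bias at the junction.

*Step 1: two formulas.* Link indices $i,j$ when $|y_i-y_j|\le10$. Let $m_i(y)$ be the average of the coordinates in the connected component of $i$. Then $m_i$ is odd, $m_i(y+t\mathbf 1)=m_i(y)+t$, and $|m_i(y)-y_i|\le10k$. Put
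$$H(y)=|y|_{(1)}\sum_j\mathrm{sgn}(y_j),\qquad F(y)=\begin{cases}m_i(y)&\text{if }|y_i|\le5\text{ for some }i,\\ H(y)&\text{otherwise.}\end{cases}$$
All indices with $|y_i|\le5$ are linked, so $F$ is well defined. Moreover, $F$ is odd, $H$ is Lipschitz, and $F-H$ is bounded.

*Step 2: smoothing.* Let $\xi$ have independent coordinates with a smooth even density supported in $[-1,1]$, and set $\Phi_0(y)=\mathbb EF(y+\xi)$. This function is odd and smooth, and $|\Phi_0(y)|\le C(1+|y|_{(1)})$. Since $F$ is a Lipschitz function plus a bounded function, every derivative of $\Phi_0$ of positive order is bounded.

Let $\epsilon$ be a uniform sign vector and let $|\mu|\le1$. If $a_i\le3$ for some $i$, then
$$\mathsf A\Phi_0(\mu,a)=\mu+\mathbb E\,m_i(\epsilon a+\xi)=\mu.\tag{4}$$
If $\min_ia_i>7$, then
$$\mathsf A\Phi_0(\mu,a)=\mathbb E\Big[w(a+\mu\epsilon)\sum_j\epsilon_j\Big],\qquad w(x)=\mathbb E\min_j(x_j+\xi_j).$$
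The derivative of this expression at $\mu=0$ is $\sum_j\partial_jw(a)$. It equals $1$ because $w(x+t\mathbf 1)=w(x)+t$. Hence
$$g(a)=1-\partial_\mu\mathsf A\Phi_0(0,a)$$
vanishes unless $3\le\min_ia_i\le7$. Extend $g$ by zero outside the positive orthant. The extension is smooth, and it and each of its derivatives are bounded.

*Step 3: correction.* Define
$$V(x)=\int_0^\infty g(x-t\mathbf 1)\,dt,\qquad\Phi_1(y)=V(|y|)\sum_j\mathrm{sgn}(y_j).$$
The integrand is supported on an interval of length at most $4$, so $V$ and each of its derivatives are bounded. Also $\sum_j\partial_jV=g$, and $V(x)=0$ when $\min_ix_i\le3$. Thus $\Phi_1$ is odd, smooth and bounded, with bounded derivatives.

For $|\mu|\le1$ and $\min_ia_i\le2$, we have $\mathsf A\Phi_1(\mu,a)=0$. For $\min_ia_i>2$, we have
$$\mathsf A\Phi_1(\mu,a)=\mathbb E\Big[V(a+\mu\epsilon)\sum_j\epsilon_j\Big],$$
whose derivative at $\mu=0$ is $g(a)$.

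Set $\Phi=\Phi_0+\Phi_1$. If $\min_ia_i\le2$, the bias vanishes by (4). Otherwise $\mathsf A\Phi(\cdot,a)$ is odd, has derivative $1$ at zero, and has a third derivative bounded uniformly in $a$. Taylor's theorem finishes the proof. ∎

### 3.3 Theoretical Guarantees of the Estimators

For $b\in(0,1]$, define $v(b)$ in Regimes I, II, III and IV respectively as
$$b^{-\frac{2-k\alpha}{k\alpha}},\qquad b^{-\frac{2-(k-1)\alpha}{2+k\alpha}},\qquad\log(e/b),\qquad1.$$
Direct substitution shows that $b=r(n)$ satisfies
$$c/n\le b^2\le1,\qquad v(b)/n\le Cb^2.\tag{5}$$

**Theorem 3.5.** *For every $b\in(0,1]$ there is $f_b:\mathbb R^k\to\mathbb R$ such that, for all admissible pairs,*
$$|\mathbb Ef_b(Y)-\mu|\le C_1b,\qquad\mathbb Ef_b(Y)^2\le C_1v(b),\qquad\|f_b\|_\infty^2\le C_1v(b)/b.$$

*Proof.* We use two observations. First, if $f$ is odd and $L$-Lipschitz, then so is $f-[f]_B$. Its cube average vanishes at $\mu=0$, so
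$$|\mathsf A(f-[f]_B)(\mu,a)|\le L|\mu|.\tag{6}$$
The left side is zero if $|f|\le B$ on the cube. Second, put $\Lambda_p(x)=1+\int_1^xu^{1-p}\,du$. By (3), for $x\ge1$,
$$\mathbb E\big(|Y|_{(j)}\wedge x\big)^2\le C\Lambda_{(k-j+1)\alpha}(x).\tag{7}$$

*Case 1: $k=1$ or $k'\alpha\ge2$.* Take $\psi$ from Theorem 3.2, or $\psi(y)=y$ if $k=1$. Then $|\psi(y)|\le C_0|y|_{(k-k'+1)}$. Let $N=b^{-1/(k'\alpha)}$ and $f_b=[\psi]_{2C_0N}$.

Clipping affects the cube $(\mu,|\eta|)$ only if at least $k'$ of the $|\eta_i|$ exceed $N$. By (2) and (6), the bias is at most $CN^{-k'\alpha}=Cb$. By (7), the second moment is at most $C\Lambda_{k'\alpha}(N)\le Cv(b)$. Finally, $N^2\le v(b)/b$.

*Case 2: $k\ge2$ and $(k-1)\alpha<2$.* The function $\Phi$ of Lemma 3.4 is bounded on $\mathcal Z$. Apply Lemma 3.1 to it and set
$$M=b^{-1/(2+k\alpha)},\qquad N=b^{-1/(k\alpha)}\ge M,\qquad\Psi(y)=M\Phi^\circ(y/M).$$
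The Lipschitz constant of $\Psi$ does not depend on $M$. The two lemmas give
$$|\Psi(y)|\le C_0\min\{|y|_{(2)},\ M+|y|_{(1)}\},\qquad|\mathsf A\Psi(\mu,a)-\mu|\le CM^{-2}1_{\{\min_ia_i>2M\}}.$$

Let $f_b=[\Psi]_{3C_0N}$. Clipping affects a cube only if $\min_ia_i>N$. By (2) and (6), the bias is at most
$$C(M^{-2-k\alpha}+N^{-k\alpha})\le Cb.$$
Also $|f_b(y)|\le C\big((|y|_{(2)}\wedge M)+(|y|_{(1)}\wedge N)\big)$, so (7) gives
$$\mathbb Ef_b(Y)^2\le C\big(M^{2-(k-1)\alpha}+\Lambda_{k\alpha}(N)\big)\le Cb^{-s},\qquad s=\max\Big\{\frac{2-k\alpha}{k\alpha},\ \frac{2-(k-1)\alpha}{2+k\alpha}\Big\}.$$
The second entry is positive, so it absorbs the logarithm that occurs when $k\alpha=2$. The first entry attains the maximum exactly when $k\alpha(2+\alpha)\le4$. Hence $b^{-s}=v(b)$. Finally, $N^2\le b^{-s-1}$. ∎

These proofs use only independence, symmetry and the tail bound. The $k$ readings need not have the same law.

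### 3.4 Comparison with Previous Robust Estimators

The mean, the median and the mean of medians are translation equivariant: $f(y+t\mathbf 1)=f(y)+t$. No estimator with this property can match Theorem 3.2 when $k\ge4$.

To see this, let $k\ge2$ and let $S\subset[k]$ have size $\lceil k/2\rceil$. Equivariance gives
$$f(2^j\mathbf 1_S)-f(-2^j\mathbf 1_{S^c})=2^j.$$
Under the pair $(0,D_*)$, each of these two points has probability at least $c2^{-j\lceil k/2\rceil\alpha}$. Therefore
$$\mathbb Ef(Y)^2\ge c\sum_{j\ge1}2^{j(2-\lceil k/2\rceil\alpha)}.$$
A finite second moment thus requires $k\ge2\lfloor2/\alpha\rfloor+1$, whereas $\psi$ needs only $\lfloor2/\alpha\rfloor+2$ readings.

The price is a large constant. Only $k+1$ vertices of the cube $\{0,2\}^k$ lie outside $\mathcal Z$, so the constant in $|\psi(y)|\le C|y|_{(2)}$ must be at least $2^{k-1}/(k+1)$. Our results concern fixed $k$ and $\alpha$.

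## 4 Algorithmic Framework for Bandits with Replicates

### 4.1 A Bandit Algorithm

We pass the filtered reward to mirror descent. The Bregman divergence of $-2\sum_x\sqrt{p_x}$ is
$$\mathrm{Br}(u,p)=\sum_x\frac{(\sqrt{u_x}-\sqrt{p_x})^2}{\sqrt{p_x}}.$$

> **Algorithm 1.** Input: a filter $f$, a step size $\lambda$, and an exploration rate $\gamma$. Let $p_1$ be uniform on $[K]$. For $t=1,\dots,T$:
> 1. Draw $x_t$ from $q_t=(1-\gamma)p_t+\gamma\mathbf 1/K$ and observe $Y_t$.
> 2. Set $Z_{t,x}=f(Y_t)1_{\{x=x_t\}}/q_{t,x}$ for each arm $x$.
> 3. Let $p_{t+1}$ maximize $\lambda\langle p,Z_t\rangle-\mathrm{Br}(p,p_t)$ over the probability simplex.

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *For $K\ge2$ and $T\ge2K$, we have $\mathfrak R(K,T)\le CT\,r(T/K)$.*

*Proof.* Put $n=T/K$, $b=r(n)$ and $\bar v=C_1v(b)$. Run Algorithm 1 with
$$f=f_b,\qquad\lambda=(\bar vT)^{-1/2},\qquad\gamma=8/(bn).$$
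By (5), $\gamma\le Cb$. If $\gamma>1/2$, the trivial bound $2T$ suffices, so assume $\gamma\le1/2$.

Then $p_{t,x}\le2q_{t,x}$ and $q_{t,x}\ge\gamma/K$. Consequently $\theta_x=\lambda Z_{t,x}\sqrt{p_{t,x}}$ satisfies
$$\theta_x^2\le\lambda^2\,\frac{\bar v}{b}\,\frac{2K}{\gamma}=\frac14.$$
The optimality condition for $p_{t+1}$ gives, for every $u$ in the simplex,
$$\lambda\langle u-p_t,Z_t\rangle\le\mathrm{Br}(u,p_t)-\mathrm{Br}(u,p_{t+1})+\big\{\lambda\langle p_{t+1}-p_t,Z_t\rangle-\mathrm{Br}(p_{t+1},p_t)\big\}.$$
Write $\sqrt{p_{t+1,x}}=(1+w_x)\sqrt{p_{t,x}}$. The expression in braces equals
$$\sum_x\sqrt{p_{t,x}}\big(2\theta_xw_x-(1-\theta_x)w_x^2\big)\le2\sum_x\sqrt{p_{t,x}}\,\theta_x^2.$$
The conditional expectation of this bound is at most
$$2\lambda^2\bar v\sum_x\frac{p_{t,x}^{3/2}}{q_{t,x}}\le4\lambda^2\bar v\sqrt K.$$
Since $\mathrm{Br}(u,p_1)\le2\sqrt K$, summing over rounds gives $\mathbb E\sum_t\langle u-p_t,Z_t\rangle\le6\sqrt{\bar vKT}$.

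The conditional mean of $Z_{t,x}$ is within $C_1b$ of $\mu_{t,x}$. Playing $q_t$ in place of $p_t$ costs at most $2\gamma$ per round. Thus, by (5),
$$\mathrm{Regret}(T)\le6\sqrt{\bar vKT}+2C_1bT+2\gamma T\le CbT.\qquad∎$$

**Remark 4.2.** Theorem 3.2 also fits the black-box framework of Zhong et al. (2021). Replace each pull by $k=\lfloor2/\alpha\rfloor+2$ pulls and return $\psi(Y)$. Any algorithm with regret $R(T)$ for unbiased rewards of bounded second moment then has regret at most $kR(\lceil T/k\rceil)$. For example, the algorithms of Shao et al. (2018) give $\tilde O(d\sqrt T)$ for linear bandits. Corollary 5.6 shows that, for $\alpha\le2$, no smaller fixed block provides such rewards.

## 5 Lower Bounds

We construct two priors on admissible pairs whose mean centers differ but whose blocks have nearly the same law. We first design the difference between the two block laws.

### 5.1 From Signed Measures to Priors

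**Definition 5.1.** Let $M\ge1$. A signed measure $\Pi$ on $\mathbb R^k$ is an *$(M,W)$-witness* if the following hold.

1. It is invariant under coordinate permutations, $\Pi(\mathbb R^k)=0$, and $\int y_1\,d\Pi=1$.
2. It is a finite linear combination, of total absolute weight at most $W$, of laws of vectors $\mu\mathbf 1+\zeta$. In each such vector $|\mu|\le1$, and the coordinates of $\zeta$ are independent, symmetric and bounded by $M$.

For $D_0\in\mathcal D_\alpha$ with $\Pi\ll D_0^{\otimes k}$, write
$$\chi(\Pi,D_0)=\int\Big(\frac{d\Pi}{dD_0^{\otimes k}}\Big)^2dD_0^{\otimes k}.$$

The coordinates of $\zeta$ need not have a common law or satisfy the tail bound. The next lemma restores both requirements.

**Lemma 5.2.** *Let $\Pi$ be an $(M,W)$-witness and let $0<\Delta\le c/(WM^{k\alpha})$. There are finitely supported priors $\pi_0,\pi_1$ on admissible pairs, with marginal block laws $Q_0,Q_1$, such that*
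$$\mathbb E_{\pi_1}\mu-\mathbb E_{\pi_0}\mu=\Delta,\qquad\mathrm{KL}(Q_0\|Q_1)\le2\Delta^2\chi(\Pi,D_0).$$

*Proof.* Average the representation of $\Pi$ over coordinate permutations, and use the polarization identity
$$\sum_{\tau}\bigotimes_{i=1}^kG_{\tau(i)}=\sum_{\emptyset\ne S\subset[k]}(-1)^{k-|S|}|S|^k\Big(\frac1{|S|}\sum_{i\in S}G_i\Big)^{\otimes k},$$
where $\tau$ ranges over the permutations of $[k]$. At a constant-factor cost in weight, every noise vector now has law $G^{\otimes k}$ for some symmetric $G$ on $[-M,M]$.

The law $G_\rho=(1-\rho)\delta_0+\rho G$ belongs to $\mathcal D_\alpha$ for $0\le\rho\le M^{-\alpha}$. Moreover, $G_\rho^{\otimes k}$ is a polynomial of degree at most $k$ in $\rho$. Lagrange interpolation at $\rho_j=jM^{-\alpha}/k$, for $0\le j\le k$, expresses its value at $\rho=1$ as a combination of the $G_{\rho_j}^{\otimes k}$. Each coefficient is at most $(kM^\alpha)^k$ in absolute value.

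Thus $\Pi$ is a mixture of admissible block laws under a finitely supported signed measure $\nu$ with total variation $\|\nu\|\le CWM^{k\alpha}$. All the noise laws involved are bounded and symmetric. Condition 1 therefore implies that $\nu$ has total mass zero and $\int\mu\,d\nu=1$.

Choose $c$ so that $\Delta\|\nu\|\le1$, and set
$$\pi_1=\Delta\nu_++\big(1-\tfrac12\Delta\|\nu\|\big)\delta_{(0,D_0)},\qquad\pi_0=\Delta\nu_-+\big(1-\tfrac12\Delta\|\nu\|\big)\delta_{(0,D_0)}.$$
The mean centers differ by $\Delta$. Also $Q_1-Q_0=\Delta\Pi$ and $Q_1\ge\frac12D_0^{\otimes k}$. Bounding KL divergence by chi-square divergence proves the claim. ∎

### 5.2 Why One More Replicate Is Needed

Let $k\ge2$ and $J=2^k$. For a positive integer $M$, let $U_M$ be uniform on the $J-2$ points of $\{0,2M\}^k$ other than $0$ and $2M\mathbf 1$. Put
$$\Pi_M=(U_M-\delta_0)/M.$$
Every point in its support has at most $k-1$ large coordinates, which makes it easy to hide in noise. Its obvious representation by cubes uses the inadmissible centers $M$ and $2M$. The next lemma moves these centers into $[0,1]$ at polynomial cost.

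**Lemma 5.3.** *$\Pi_M$ is a $(2M,\,CM^{J-2})$-witness.*

*Proof.* Condition 1 is immediate. For condition 2, identify finitely supported signed measures on $(J^{-1}\mathbb Z)^k$ with Laurent polynomials, where $z^m=\prod_iz_i^{m_i}$ represents $\delta_{m/J}$. Let $\|\cdot\|$ denote the sum of the absolute coefficients. This norm is submultiplicative.

Call a polynomial *even* if it is invariant under each substitution $z_i\mapsto1/z_i$. An even polynomial $P$ is a combination of uniform laws on cubes centered at zero, of total weight $\|P\|$. Put $\sigma=z_1\cdots z_k$. Then $\sigma^jP$ is such a combination with center $j/J$, which is admissible for $0\le j<J$.

Define $e_l$ and $h_m$ by the formal series
$$\prod_{\epsilon\in\{\pm1\}^k}(1-z^\epsilon t)=\sum_le_lt^l,\qquad\prod_{\epsilon\in\{\pm1\}^k}(1-z^\epsilon t)^{-1}=\sum_mh_mt^m.$$
Each substitution $z_i\mapsto1/z_i$ permutes the factors, so $e_l$ and $h_m$ are even. Counting monomials gives
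$$\|e_l\|\le2^J,\qquad\|h_m\|\le(m+1)^{J-1}.$$
In each variable, the exponents of $e_l$ and $h_m$ are at most $l$ and $m$ in absolute value, respectively.

One factor of the first product is $1-\sigma t$. Dividing by it leaves a polynomial of degree $J-1$ in $t$, so
$$\frac{\sum_le_lt^l}{1-\sigma t}=\sum_{\substack{j,l\ge0\\ j+l<J}}\sigma^je_l\,t^{j+l}.$$
Multiply by $\sum_mh_mt^m$ and compare coefficients. For $m\ge J$ this gives
$$\sigma^m=\sum_{\substack{j,l\ge0\\ j+l<J}}\sigma^j\,e_l\,h_{m-j-l}.\tag{8}$$

Now take $m=JM$. Expanding $\prod_i(1+z_i^{2m})$ shows that
$$(J-2)M\,\Pi_M=\sigma^m\prod_i(z_i^m+z_i^{-m})-\sigma^{2m}-(J-1).$$
Apply (8) to $\sigma^m$ and to $\sigma^{2m}$. The right side becomes $\sum_{0\le j<J}\sigma^jP_j$. Each $P_j$ is even, has norm at most $CM^{J-1}$, and has exponents bounded by $2m$ in absolute value. Dividing by $(J-2)M$ proves the lemma. ∎

### 5.3 Minimax Lower Bounds

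**Theorem 5.4.** *For every real $n\ge2$ there are finitely supported priors on admissible pairs such that*
$$\Delta:=\mathbb E_{\pi_1}\mu-\mathbb E_{\pi_0}\mu\ge c\,\underline r(n),\qquad\mathrm{KL}(Q_0\|Q_1)\le\frac1{8n}.$$

*Proof.* Throughout, $\kappa>0$ is a sufficiently small constant depending on $k$ and $\alpha$.

*Regime I and the first term of (1).* Let $M\ge1$, let $G^\pm$ be the triangular law on $[\pm1-M,\pm1+M]$, and put
$$\Pi=\tfrac12\big((G^+)^{\otimes k}-(G^-)^{\otimes k}\big).$$
This is an $(M,1)$-witness. Its density is supported in $[-2M,2M]^k$ and is at most $CM^{-k-1}$ in absolute value.

Take $D_0=(1-\rho)\delta_0+\rho\,\mathrm{Unif}[-2M,2M]$ with $\rho=(2M)^{-\alpha}$. The absolutely continuous part of $D_0^{\otimes k}$ has density at least $cM^{-k-k\alpha}$ on that box. Hence $\chi(\Pi,D_0)\le CM^{k\alpha-2}$. Lemma 5.2 with $\Delta=\kappa M^{-k\alpha}$ gives
$$\mathrm{KL}(Q_0\|Q_1)\le C\kappa^2M^{-2-k\alpha}.$$
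Choose $M=n^{1/(2+k\alpha)}$.

*The second term of (1).* Let $M$ be a power of two. Every point in the support of $\Pi_M$ has $D_*^{\otimes k}$-mass at least $cM^{-(k-1)\alpha}$. Hence
$$\chi(\Pi_M,D_*)\le CM^{(k-1)\alpha-2}.\tag{9}$$
Lemmas 5.2 and 5.3 with $\Delta=\kappa M^{-(J-2+k\alpha)}$ give
$$\mathrm{KL}(Q_0\|Q_1)\le C\kappa^2M^{-(2J-2+(k+1)\alpha)}.$$
Choose the least power of two for which $M^{2J-2+(k+1)\alpha}\ge n$.

*Regime III.* Suppose first that $k\ge2$, and put $\Pi=L^{-1}\sum_{j=0}^{L-1}\Pi_{2^j}$. This is a $(2^L,C2^{L(J-2)})$-witness. The summands have disjoint supports away from the origin, and $|\Pi(\{0\})|\le2/L$. Since $(k-1)\alpha=2$, inequality (9) gives $\chi(\Pi,D_*)\le C/L$. Take
$$L=\Big\lceil\frac{\log_2n}{4(J-2+k\alpha)}\Big\rceil,\qquad\Delta=\kappa\sqrt{L/n}.$$
Lemma 5.2 allows every gap up to $cn^{-1/4}$. It therefore applies and gives $\mathrm{KL}\le C\kappa^2/n$.

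For $k=1$ and $\alpha=2$, use the priors constructed for $k=2$. Discarding a reading cannot increase the divergence.

*Regime IV.* Use zero noise and centers in $\{\pm1\}$, with mean $0$ under $\pi_0$ and mean $\kappa n^{-1/2}$ under $\pi_1$. ∎

**Theorem 5.5.** *For $K\ge2$ and $T\ge2K$, we have $\mathfrak R(K,T)\ge cT\,\underline r(T/K)$.*

*Proof.* Apply Theorem 5.4 with $n=T/K$. In environment $x$, draw all pairs independently in advance, using $\pi_1$ for arm $x$ and $\pi_0$ for the other arms. In environment $0$, use $\pi_0$ for every arm. Let $P_x$ and $P_0$ be the laws of the observed history, and let $N_x$ count the rounds in which arm $x$ is selected.

Some arm $x$ has $\mathbb E_0N_x\le T/K$. The chain rule gives
$$\mathrm{KL}(P_0\|P_x)=\mathbb E_0N_x\cdot\mathrm{KL}(Q_0\|Q_1)\le1/8.$$
By Pinsker's inequality, $\mathbb E_xN_x\le T/K+T/4\le3T/4$.

The selection in round $t$ is independent of that round's centers. The expected regret against arm $x$ is therefore $\Delta(T-\mathbb E_xN_x)\ge\Delta T/4$. Some fixed instance in the support of this environment has at least this regret. ∎

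Theorems 4.1 and 5.5 give the two bounds of Theorem 1.1. For its last assertion, observe that $\sqrt n\,\underline r(n)\to\infty$ in Regimes I–III. In Regime II this holds because
$$\frac{J-2+k\alpha}{2J-2+(k+1)\alpha}<\frac12\quad\Longleftrightarrow\quad(k-1)\alpha<2.$$

The same estimators and priors apply to three related problems.

**Corollary 5.6.**

1. *Suppose $n\ge2$ admissible pairs are drawn independently from an unknown prior $\pi$, and one block of each is observed. The minimax expected absolute error for estimating $\mathbb E_\pi\mu$ lies between $c\,\underline r(n)$ and $C\,r(n)$.*
2. *There is a function of $k$ readings that is unbiased for all admissible pairs and has uniformly bounded variance if and only if $k'\alpha>2$.*
3. *Consider online convex optimization on the Euclidean unit ball in $\mathbb R^d$, with gradients of Euclidean norm at most one. Suppose each gradient is read $k$ times independently, and each coordinate of the noise has a law in $\mathcal D_\alpha$ that may change between rounds. For $T\ge2$, the minimax regret lies between $cT\,\underline r(T)$ and $C\sqrt d\,T\,r(T)$.*

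*Proof.* For part 1, average $f_{r(n)}$ over the blocks and use (5). For the lower bound, the priors of Theorem 5.4 give $n$-sample laws at total variation distance at most $1/4$. Le Cam's two-point argument then gives error at least $c\Delta$.

For part 2, sufficiency is Theorem 3.2, or the identity function when $k=1$. Conversely, such a function would give error $O(n^{-1/2})$ in part 1, which is impossible in Regimes I–III.

For part 3, apply $f_b$ with $b=r(T)$ to each coordinate. The resulting gradient estimate has bias at most $C\sqrt d\,b$ in Euclidean norm and second moment at most $Cd\,v(b)$. Projected online gradient descent has regret at most $C\sqrt d\,(\sqrt{v(b)T}+bT)$, and (5) applies.

For the lower bound, take the priors of Theorem 5.4 with $n=T$, and let $m$ be the midpoint of their mean centers. Use the losses $w\mapsto(\mu_t-m)w_1/2$, with the noise halved as well. The mean slopes under the two priors are $\pm\Delta/4$, and the observed histories are within total variation distance $1/4$. The two expected regrets therefore sum to at least $3\Delta T/8$. ∎

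## 6 Conclusion

When payoffs change between decisions and $\alpha\le2$, symmetric super heavy-tailed noise permits the sub-Gaussian regret rate exactly when at least $\lfloor2/\alpha\rfloor+2$ replicates are available. For $\alpha\le1$, a finite-variance filter with this many readings must give up translation equivariance, so it cannot be a median. With fewer replicates sublinear regret remains possible, and we determined its order apart from Regime II with $k\ge3$. The exact exponent in that window and the best dependence of the constants on $k$ remain open.
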